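\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Psource}{P_{\mathsf{base}}}
\newcommand{\psource}{p_{\mathsf{base}}}
\newcommand{\Pdata}{P_{\mathsf{data}}}
\newcommand{\diff}{\mathrm d}
\newcommand{\jh}{\widehat\jmath}
\newcommand{\Wb}{\overline W}

\title{Flow Matching in Three Euler Steps:\\ The Power and Limits of Source Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

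\begin{document}
\maketitle

\begin{abstract}
Flow matching leaves the source distribution free. We ask how much this freedom can accelerate the Euler sampler. For every dimension $d$ and accuracy $\varepsilon$, we construct a source, independent of the data, for which
\[
N=3
\]
Euler steps with the population velocity field sample every distribution on $\R^d$ with second moment at most one to within L\'evy--Prokhorov distance $\varepsilon$. The interpolation is linear and the coupling is independent. The only change to the data is that $O(\log(1/\varepsilon)\log(d/\varepsilon))$ fair coins are appended to each point. Three steps are optimal. If a tiny amount of noise is added between steps, the guarantee also holds under an $L^2$ velocity error that is inverse polynomial in $d$ for fixed $\varepsilon$. In that regime, every sampler with a Gaussian source needs $\widetilde\Omega(\sqrt d)$ evaluations. Our sampler succeeds by leaving the probability path, and we show that no source makes this path cheap to follow on all targets. For every source, and for uniform or standard geometric time grids, the one-step total variation errors sum to at least $1/3$ on some target unless $N=\Omega(d/\log d)$.
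\end{abstract}

\section{Introduction}\label{sec:intro}

Flow matching \citep{lipman,liu,albergo} generates data by solving an ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
\frac{\diff}{\diff t}X_t=v_t(X_t),\quad t\in[0,1),\qquad X_0\sim\Psource,
\end{equation}
whose velocity field carries a source distribution $\Psource$ to the data distribution $\Pdata$. The field is learned by least squares, and the ODE is usually solved by Euler's method. Each step calls a large network, so the number of steps determines the cost of a sample.

With a Gaussian source, $\widetilde O(d/\varepsilon)$ steps of a first-order deterministic sampler give total variation error $\varepsilon$ in dimension $d$ \citep{li2024sharp}. Some polynomial dependence on $d$ is unavoidable. \citet{xunprice} proved that every algorithm with access to polynomially accurate Gaussian scores needs $\widetilde\Omega(\sqrt d)$ queries, even to achieve constant relative error in Wasserstein distance.

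\subsection{The choice of source in flow matching}

Unlike a standard diffusion model, flow matching can be trained with any source that can be sampled. \citet{zhou} recently proved a convergence theorem for this setting. If the source has an $L$-Lipschitz score and total variance $\mathsf V$, then the Euler sampler reaches total variation error $\varepsilon$ in $\widetilde O(Ld\,\mathsf V/\varepsilon)$ steps. Since $L\mathsf V\ge d$, this bound is at least quadratic in $d$, and it is smallest for an isotropic Gaussian. It shows that other sources can be used, but not that they can help. \citet{zhou} left open whether particular sources accelerate convergence, with Student's $t$ sources and heavy-tailed targets as their example. We study the most demanding form of this question:
\begin{quote}
\emph{Can one source, chosen without seeing the data, make the Euler sampler fast for all targets at once?}
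\end{quote}

\subsection{This paper}

\paragraph{Main contributions.}
We prove a positive and a negative result. Both concern the linear interpolant, the independent coupling and the ordinary Euler update.
\begin{itemize}
\item \emph{Three steps suffice.} Append $O(\log(1/\varepsilon)\log(d/\varepsilon))$ independent fair coins to each data point. There is then an explicit source, satisfying the source assumptions of \citet{zhou}, for which three Euler steps sample every target with bounded second moment to accuracy $\varepsilon$ (Theorem~\ref{thm:main}). The number of steps depends on neither $d$ nor $\varepsilon$, and it cannot be lowered (Proposition~\ref{prop:two}). With a small amount of added noise, the result tolerates $L^2$ error in the velocity field (Theorem~\ref{thm:robust}).
\item \emph{No source makes the probability path cheap to follow.} The analysis of \citet{zhou} bounds the sum of the one-step total variation errors. For every source, without any assumption on it, this sum is at least $1/3$ on some target unless $N\gtrsim d/\log d$ for the usual grids, and unless $N\gtrsim\sqrt d$ for arbitrary grids (Theorem~\ref{thm:lower}).
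\end{itemize}
Theorem~\ref{thm:main} is a statement about the number of steps and is not a practical proposal. The source has a very large dynamic range, and we do not claim that its velocity field is easy to learn.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:novelty} explains the ideas and Section~\ref{sec:analysis} proves the theorems. Section~\ref{sec:discussion} lists open problems. The appendix proves the auxiliary statements.

\paragraph{Notation.}
We write $P_W$ for the law of $W$, $T_\#P$ for a pushforward, and $\TV$ for total variation distance. The L\'evy--Prokhorov distance $\LP(P,Q)$ is the infimum of those $\varepsilon$ for which some coupling $(W,W')$ of $P$ and $Q$ satisfies $\P(\|W-W'\|_2>\varepsilon)\le\varepsilon$. For $y\in\R^d\times\R^k$, we call $y'\in\R^d$ its data block and $y''\in\R^k$ its coin block. The constants $C,c>0$ and those hidden in $O(\cdot)$ are universal. A tilde hides logarithmic factors.

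\section{Preliminaries}\label{sec:prelim}

\paragraph{Flow matching setup.}
Let $Z\sim\Psource$ be independent of the target vector $X_\star$. Let $P_t$ be the law of the interpolant $X_t=(1-t)Z+tX_\star$. The population velocity field is
\[
v_t(x)=\frac{\E[X_\star\mid X_t=x]-x}{1-t},\qquad 0\le t<1,
\]
where the conditional expectation is given by Bayes' formula.

\paragraph{Euler discretization.}
Given a grid $0\le t_0<\dots<t_N\le1$, the sampler is
\begin{equation}\label{eq:euler}
Y_0=(1-t_0)Z,\qquad Y_n=T_n(Y_{n-1}),\qquad T_n(x)=x+(t_n-t_{n-1})v_{t_{n-1}}(x).
\end{equation}
Put $\tau_n=t_n/(1-t_n)$. Let $q_\tau$ be the density of $Z+\tau X_\star$, and let
\begin{equation}\label{eq:bayes}
m_\tau(y)=\E[X_\star\mid Z+\tau X_\star=y]=\frac{\E[X_\star\,\psource(y-\tau X_\star)]}{\E[\psource(y-\tau X_\star)]}.
\end{equation}
In terms of $y_n=Y_n/(1-t_n)$, the recursion \eqref{eq:euler} reads
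\begin{equation}\label{eq:y}
y_0=Z,\qquad y_n=y_{n-1}+(\tau_n-\tau_{n-1})\,m_{\tau_{n-1}}(y_{n-1})\quad\text{if }t_n<1.
\end{equation}
If $t_N=1$, the output is $Y_N=m_{\tau_{N-1}}(y_{N-1})$.

\paragraph{Padding.}
\emph{Padding with $k$ coins} means taking $X_\star=(X,B)\in\R^{d+k}$, where $X\sim\Pdata$ and $B$ is independent and uniform on $\{\pm1\}^k$. The generated sample is the data block $Y_N'$. The coins carry no information about the data.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

The only condition on the data fixes its scale.

\begin{assumption}\label{ass:target}
$X\sim\Pdata$ satisfies $\E\|X\|_2^2\le1$.
\end{assumption}

We call a source \emph{regular} if it has a positive $C^1$ density, finite variance and a Lipschitz score. This is the class considered by \citet{zhou}.

\subsection{Convergence theory and implications}

\begin{theorem}[Three Euler steps]\label{thm:main}
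For every $d\ge1$ and $\varepsilon\in(0,1/2]$, there are an integer $k\le C\log(1/\varepsilon)\log(d/\varepsilon)$, a grid $0=t_0<t_1<t_2<t_3=1$, and a regular source on $\R^{d+k}$ with the following property. For every $\Pdata$ satisfying Assumption~\ref{ass:target}, padded with $k$ coins, the Euler sampler \eqref{eq:euler} satisfies
\[
\LP(P_{Y_3'},\Pdata)\le\varepsilon .
\]
The source can be sampled with an expected number of operations polynomial in $d/\varepsilon$.
\end{theorem}

\begin{proposition}[Two steps are not enough]\label{prop:two}
Fix any $d\ge1$ and $k\ge0$, any regular source on $\R^{d+k}$, and any grid from $t_0=0$ to $t_N=1$ with $N\le2$. Then some $\Pdata$ satisfying Assumption~\ref{ass:target} has $\LP(P_{Y_N'},\Pdata)\ge1/20$.
\end{proposition}

We next allow a learned field $\widehat v$. A small error in one deterministic step can move the iterate into a null set, where an $L^2$ bound says nothing. We therefore add a little noise between steps.

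\begin{theorem}[Learned velocity]\label{thm:robust}
The source and grid of Theorem~\ref{thm:main} can be chosen together with a diagonal matrix $0\prec\Sigma\preceq(\varepsilon/d)^2I$, also independent of the data, so that the following holds. Suppose that $\widehat v$ is measurable and
\[
\max_{n=0,1,2}\E\big\|\widehat v_{t_n}(X_{t_n})-v_{t_n}(X_{t_n})\big\|_2^2\le\zeta^2,
\qquad \zeta=(\varepsilon/d)^{C\log^2(1/\varepsilon)}.
\]
Run \eqref{eq:euler} with $\widehat v$, adding independent $\mathcal N(0,(1-t_n)^2\Sigma)$ noise after steps $n=1,2$. Then $\LP(P_{Y_3'},\Pdata)\le\varepsilon$.
\end{theorem}

Finally, consider the accumulated local error and the total relative step length,
\[
\Loc=\TV(P_{Y_0},P_{t_0})+\sum_{n=1}^N\TV\big((T_n)_\#P_{t_{n-1}},P_{t_n}\big),
\qquad
\Theta=\sum_{n=1}^N\theta_n,\quad\theta_n=\frac{t_n-t_{n-1}}{t_n(1-t_{n-1})}.
\]
The quantity $\Loc$ dominates $\TV(P_{Y_N},P_{t_N})$, and it is what \citet{zhou} bound.

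\begin{theorem}[A lower bound for every source]\label{thm:lower}
Let $d\ge C$ and let $\Psource$ be any probability law on $\R^d$. Take any grid that runs until the noise is no larger than the scale of the data, in the sense that $\P((1-t_N)\|Z\|_2\le t_N/2)\ge0.9$. If
\[
1\le N\le\frac{c\,d}{\Theta+\log d},
\]
then some finite Gaussian mixture $\Pdata$ satisfying Assumption~\ref{ass:target}, used without padding, has $\Loc\ge1/3$.
\end{theorem}

We add four remarks.
\begin{itemize}
\item \emph{Comparison with the Gaussian source.} With a standard Gaussian source, the velocity field splits over the two blocks, so padding has no effect on the data block. For fixed $\varepsilon$, the accuracy $\zeta$ in Theorem~\ref{thm:robust} is inverse polynomial in $d$. Projecting our output onto the ball of radius $\varepsilon^{-1/2}$ gives $W_1$ error $O(\sqrt\varepsilon)$. For small constant $\varepsilon$, this task needs $\widetilde\Omega(\sqrt d)$ Gaussian score queries \citep{xunprice}.

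\item \emph{Total variation.} Adding $\mathcal N(0,\sigma^2I_d)$ to the output gives a law within $\varepsilon+\varepsilon/\sigma$ of $\Pdata*\mathcal N(0,\sigma^2I_d)$ in total variation. This is the usual early-stopped target. If the data lie on a lattice of spacing greater than $2\varepsilon$, rounding the output gives total variation error at most $\varepsilon$ from $\Pdata$ itself.

\item \emph{Time grids.} The uniform grid has $\Theta=O(\log(N+1))$, as does every grid allowed by the step-size assumption of \citet{zhou}. For these grids, Theorem~\ref{thm:lower} requires $N\gtrsim d/\log d$. Thus a bound on $\Loc$ cannot improve on the Gaussian dimension dependence of \citet{li2024sharp} by more than logarithms, whatever the source. Since $\Theta\le N$, every grid requires $N\gtrsim\sqrt d$.

\item \emph{Scope.} Theorem~\ref{thm:lower} concerns the sum of local errors, and does not bound the final error from below. Theorem~\ref{thm:main} concerns the final error for padded targets, and its iterates are far from the laws $P_{t_n}$ in total variation.
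\end{itemize}

\section{Related work}\label{sec:related}

The closest work is that of \citet{zhou}, whose sampler and class of sources we adopt. For Gaussian noise, \citet{chen2026high} obtained a sampler whose query complexity is nearly linear in the intrinsic dimension and polylogarithmic in the accuracy. \citet{chenwang} sampled random empirical measures with $\widetilde O(\sqrt d)$ score queries. Two recent preprints study the Gaussian query complexity further \citep{settling,accuracy}. The random codebook in our lower bound, with a random number of codewords, comes from \citet{xunprice}. It is related to the collapse transition of \citet{biroli}. The argument of \citet{xunprice} uses concentration of the information density, which fails for general sources.

Few-step generation is usually pursued through data-dependent couplings \citep{liu,pooladian} or a different training objective \citep{song}. For independent endpoints, \citet{tsimpos} proved obstructions to straight flows. Our flow is not straight. Auxiliary coordinates have been used before to make neural ODEs more expressive \citep{dupont}.

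Our construction borrows three tools from theoretical computer science. Isolation by pairwise independent hashing is due to \citet{vv}. Scaling masses by reciprocals of uniform variables and then locating a large entry is the precision sampling method of \citet{ako} and \citet{jst}, and \citet{jw} used duplication to reduce its bias. Locating a large entry with random signs goes back to \citet{ams} and \citet{ccf}. These algorithms store a sketch and run a decoder. Our contribution is to have the source and the Euler recursion do both.

\section{Technical novelty}\label{sec:novelty}

This section is an informal guide to the proofs.

\paragraph{A sample hidden in a weighted mean.}
By \eqref{eq:bayes}, each evaluation returns a mean of the target, weighted by a translate of the source density. Partition space into small cells $u$ with masses $\pi_u$, and give each cell a random weight $W(u)$ with $\P(W(u)>a)\approx1/a$. The total mass $A=\sum_u\pi_uW(u)$ is occasionally very large. When it is, a single cell is responsible, and that cell is $u$ with probability about $\pi_u$. The weighted mean is then a sample. Among polynomially many independent trials $W_1,\dots,W_J$, a few succeed. The difficulty is to find one, because the Euler sampler can neither compare trials nor choose its next query.

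\paragraph{Discretization error as memory.}
The coins solve this problem. The first step leaves the coin block near zero. There the source weights the data by $\sum_jW_j$, and it ties trial $j$ to a coin pattern $C_j\in\{\pm1\}^k$. The posterior mean of the coins is therefore proportional to $\sum_jA_jC_j$, a linear sketch that identifies a successful trial.

The second step is very short. It moves the data block by far less than a cell, and it writes the sketch into the low-order digits of the coin block. Because coins are discrete, those digits can be read from $y-\tau X_\star$ for every value of $X_\star$. We define the source at such points to be proportional to the weight of the decoded trial. The third step then returns that trial's mean. The coin block is read at a coarse resolution, so every query lies where the density of $P_t$ is not too small. This gives robustness.

\paragraph{A lower bound without assumptions on the source.}
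If the target is a Gaussian convolution, then every source is seen through that convolution, and likelihood ratios vary slowly. Take a mixture with a random exponential number of components. Along the true path, posterior mass jumps from negligible to overwhelming on a single component within one step, unless there are nearly $d$ steps. Before the jump, the velocity depends too weakly on that component to move the iterate there. Each such jump therefore contributes to $\Loc$.

\section{Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Preparation.}
Let $\delta=c\varepsilon$ for a sufficiently small universal $c$. It suffices to prove an error bound $O(\delta)$. Set $K=\lceil d/\delta\rceil$ and $\lambda=\log(1/\delta)\le\log K$. Thus $1/K\le\delta$, and $K$ exceeds any given constant. Define
\begin{gather*}
J=K^{10},\qquad \Lambda=\frac J{2\lambda},\qquad F_0=K^{14},\qquad s=\frac{\Lambda}{16F_0},\qquad k=\lceil2048\lambda\log(2J/\delta)\rceil,\\
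R=K^{16},\qquad\eta=K^{-18},\qquad h=K^{-38},\qquad\gamma=K^{-50}.
\end{gather*}
Then $K^{-5}\le s\le K^{-4}$ and $128k\lambda\le K$. The exponents have not been optimized. The grid is
\[
(t_0,t_1,t_2,t_3)=\Big(0,\ \frac12,\ \frac{1+h}{2+h},\ 1\Big),\qquad\text{so that}\quad\tau_1=1,\quad\tau_2=1+h.
\]

\emph{Cells and seeds.} Tile $\R^d$ by \emph{cells} $K^{-1}(i+[0,1)^d)$, $i\in\mathbb Z^d$. A \emph{tile} is a cube of side $K^{18}$ made of $K^{19d}$ cells. Let $Q$ be the least power of two with $Q\ge K^{19d+20}$. Label the cell positions within a tile by distinct vectors $u\in\mathbb F_2^{\log_2Q}$.

A \emph{seed} consists of $J$ affine maps of $\mathbb F_2^{\log_2Q}$ to itself and $J$ vectors $C_1,\dots,C_J\in\{\pm1\}^k$. We view the $j$th map as a function $g_j$ from labels to $\{1,\dots,Q\}$. For a uniform seed, these $2J$ objects are independent. Moreover, for each $j$, the values $g_j(u)$ are uniform and pairwise independent.

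Place one tile for each seed side by side along the first axis, and call their union $\mathcal B$. A point $z\in\mathcal B$ determines a seed and a label $u$. Using that seed, put
\[
W_j(z)=\frac Q{g_j(u)},\qquad C_j(z)=C_j,\qquad\jh(\iota,z)=\operatorname*{argmax}_{j}\,\langle C_j,\iota\rangle\quad(\iota\in\mathbb Z^k),
\]
with ties broken by the smallest index. Set $W_j=0$ outside $\mathcal B$. The average of $W_j$ over $\mathcal B$ is
\[
\Wb=\sum_{g=1}^Q\frac1g\le1+\log Q\le K^2 .
\]

\emph{The source.} Let $\mathcal I=\{\iota\in\mathbb Z^k:\|\iota\|_\infty\le1/(4s)\}$, with probability weights $\alpha_\iota\propto\prod_l(1+\iota_l^2)^{-1}$. Let $\chi$ be the indicator of $[0,hs)^k$, and let $\varrho=|\mathcal B|^{-1}(hs)^{-k}$. For $b\in\{\pm1\}^k$, put
\[
\Phi(z,b)=2^{-k}F_0\one_{\mathcal B}(z)+\sum_{j=1}^JW_j(z)\one\{C_j(z)=b\}.
\]
Define three functions of $(z,w)\in\R^d\times\R^k$:
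\begin{align*}
p_0(z,w)&=\varrho\,\one_{\mathcal B}(z)\,\chi(w),\\
p_1(z,w)&=\frac{\varrho}{F_0+J\Wb}\sum_b\Phi(z,b)\,\chi(w+b),\\
p_2(z,w)&=\frac{\varrho}{2^k\Wb}\sum_b\sum_{\iota\in\mathcal I}\alpha_\iota\,W_{\jh(\iota,z)}(z)\,\chi\big(w+(1+h)b-hs\iota\big).
\end{align*}
The cubes in $w$ that appear in these formulas are pairwise disjoint. The source has density
\begin{equation}\label{eq:source}
\psource=p*\mathcal N(0,\gamma^2I_{d+k}),\qquad p=(1-2\delta)p_0+\delta p_1+\delta p_2 .
\end{equation}

\begin{lemma}\label{lem:source}
The source \eqref{eq:source} is a regular probability law. It can be sampled with an expected number of operations polynomial in $K$.
\end{lemma}

We next define the quantities that the sampler will compute. Let $\pi_R$ be the restriction of $\Pdata$ to $\{\|x\|_2\le R\}$, so its mass is at least $1-R^{-2}$. Let $V$ be uniform on $\mathcal B$, and let $U$ be independent and uniform on $[0,1)^k$. Put
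\begin{gather*}
A_j=\int W_j(V-x)\,\pi_R(\diff x),\qquad \overline x_j=\frac1{A_j}\int x\,W_j(V-x)\,\pi_R(\diff x),\\
F=F_0\,\pi_R(\R^d)+\sum_jA_j,\qquad\mu=\frac1F\sum_jA_jC_j(V),\qquad\nu=\lfloor\mu/s+U\rfloor,\qquad\jh=\jh(\nu,V).
\end{gather*}
The floor is taken in each coordinate, and $\overline x_j=0$ if $A_j=0$.

\begin{lemma}[The decoded trial yields a sample]\label{lem:select}
There is a coupling with $X\sim\Pdata$ under which, with probability $1-O(\delta)$,
\[
\nu\in\mathcal I,\qquad\|\nu\|_2^2\le k\delta^{-4},\qquad A_{\jh}\ge\Lambda/2,\qquad\|X\|_2\le K,\qquad\|\overline x_{\jh}-X\|_2\le2\delta.
\]
\end{lemma}

\begin{lemma}[Posterior means]\label{lem:post}
With probability $1-O(\delta)$ over $V$, the following hold simultaneously for all $\Delta\in\R^d$ with $\|\Delta\|_\infty\le\eta/2$ and all $f\in[K^{-3},1-K^{-3}]^k$.
\begin{itemize}
\item[(i)] At $y=(V+\Delta,\,hsf)$,
\[
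\|m_1'(y)\|_2\le2R,\qquad\|m_1''(y)-\mu\|_\infty\le K^{-13},\qquad q_1(y)\ge\delta2^{-k}\varrho/5.
\]
\item[(ii)] Let $\iota\in\mathcal I$ and $j=\jh(\iota,V)$, and suppose $A_j\ge\Lambda/2$. At $y=(V+\Delta,\,hs(\iota+f))$,
\[
\|m_{1+h}'(y)-\overline x_j\|_2\le K^{-8}(1+\|\overline x_j\|_2),\qquad q_{1+h}(y)\ge\delta2^{-k}\alpha_\iota\varrho.
\]
\end{itemize}
\end{lemma}

The three lemmas are proved in the appendix. To prepare for Theorem~\ref{thm:robust}, we analyze the recursion
\begin{equation}\label{eq:chain}
y_1=Z+(\E X,0)+\xi_1,\qquad y_2=y_1+h\,m_1(y_1)+\xi_2,\qquad Y_3=m_{1+h}(y_2).
\end{equation}
Here either $\xi_1=\xi_2=0$, which gives \eqref{eq:y}, or $\xi_1,\xi_2$ are independent $\mathcal N(0,\Sigma)$ vectors with
\[
\Sigma=\operatorname{diag}(\varsigma_1^2I_d,\varsigma_2^2I_k),\qquad\varsigma_1=K^{-20},\qquad\varsigma_2=hsK^{-4}\ge K^{-47}.
\]

\paragraph{Step 1: The first Euler step.}
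With probability $1-2\delta$, the vector $Z$ comes from the component $p_0$. Shifting the uniform law on $\mathcal B$ by $\E X$ changes it by at most $\|\E X\|_1K^{-18}\le\delta$ in total variation. We may therefore couple so that, with probability $1-3\delta$,
\begin{equation}\label{eq:y1}
y_1=(V,hsU)+\gamma G+\xi_1,
\end{equation}
where $G$ is standard Gaussian and $V,U,G,\xi_1,\xi_2$ are independent.

We work on the event where \eqref{eq:y1}, the conclusions of Lemmas~\ref{lem:select} and~\ref{lem:post}, and the following two conditions hold:
\begin{itemize}
\item every coordinate of $\gamma G$, $\xi_1$ and $\xi_2$ is at most $K/4$ standard deviations in absolute value;
\item both $U$ and $\mu/s+U-\nu$ belong to $[K^{-2},1-K^{-2}]^k$.
\end{itemize}
Since $\mu$ is a function of $V$, both vectors in the second condition are uniform on $[0,1)^k$. That condition therefore fails with probability at most $4kK^{-2}$. The whole event has probability $1-O(\delta)$. On it, $y_1$ has the form required by Lemma~\ref{lem:post}(i).

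\paragraph{Step 2: The second step stores the sketch.}
By Lemma~\ref{lem:post}(i),
\begin{align*}
\|y_2'-V\|_\infty&\le\tfrac34K\varsigma_1+2hR\le\eta/2,\\
\|y_2''-h(\mu+sU)\|_\infty&\le\tfrac34K\varsigma_2+hK^{-13}\le hsK^{-3}.
\end{align*}
Hence $y_2$ has the form required by Lemma~\ref{lem:post}(ii), with $\iota=\nu$.

\paragraph{Step 3: The third step returns the sample.}
Lemma~\ref{lem:post}(ii) and Lemma~\ref{lem:select} now give
\[
\|Y_3'-X\|_2\le K^{-8}(2+K)+2\delta\le3\delta .
\]
Thus $\LP(P_{Y_3'},\Pdata)=O(\delta)$ for both versions of \eqref{eq:chain}. Together with Lemma~\ref{lem:source}, this proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

\paragraph{Step 1: The queries are covered by the training distribution.}
Consider \eqref{eq:chain} with Gaussian $\xi_1,\xi_2$. We claim that for every Borel set $E$ and $n=0,1,2$,
\begin{equation}\label{eq:cover}
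\P(y_n\in E)\le O(\delta)+\delta^{-6k}\int_Eq_{\tau_n}.
\end{equation}
For $n=0$ this holds because $y_0$ has density $q_0$.

For $n=1,2$, we first show that $y_n$ is within $O(\delta)$ in total variation of a vector whose density is at most $\varrho$. For $y_1$ this is \eqref{eq:y1}. In the formula for $y_2$, replace $m_1(y_1)$ by $(0,\mu)$. Whenever Lemma~\ref{lem:post}(i) applies at $y_1$, the presence of $\xi_2$ means that this changes the conditional law of $y_2$ by at most
\[
2hR/\varsigma_1+h\sqrt k\,K^{-13}/\varsigma_2\le\delta.
\]
The resulting vector is $(V,hsU+h\mu)$ plus independent noise. Its density is at most $\varrho$, because $\mu$ is a function of $V$.

Next, $\sum_{i\in\mathbb Z}(1+i^2)^{-1}<4$. The inequality of arithmetic and geometric means and Lemma~\ref{lem:select} therefore give
\[
\alpha_\nu\ge\big(4(1+\|\nu\|_2^2/k)\big)^{-k}\ge(\delta^4/8)^k.
\]
By Lemma~\ref{lem:post}, $q_{\tau_n}(y_n)\ge\delta^{6k}\varrho$ with probability $1-O(\delta)$. These two facts prove \eqref{eq:cover}.

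\paragraph{Step 2: Coupling the two samplers.}
We may assume $\zeta\le\delta^{7k}$, since $k\lambda=O(\log^2(1/\varepsilon)\log(d/\varepsilon))$. The learned sampler follows \eqref{eq:chain} with the posterior means replaced by
\[
\widehat m_{\tau_n}(y)=(1-t_n)\big[y+\widehat v_{t_n}((1-t_n)y)\big].
\]
Their error in $L^2(q_{\tau_n})$ is at most $\zeta$. Markov's inequality and \eqref{eq:cover} show that, with probability $1-O(\delta)$, all three errors along the exact chain are at most $\sqrt\zeta$.

Couple the Gaussian transitions of the two chains maximally for as long as they agree. Both step lengths in \eqref{eq:chain} are at most one. So a transition with error at most $\sqrt\zeta$ separates the chains with probability at most $\sqrt\zeta/\varsigma_2\le\delta$. If the chains do not separate, their outputs differ by at most $\sqrt\zeta\le\delta$. The result follows from the previous subsection. \qed

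\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Preparation.}
The notation in this subsection is independent of the construction above. Multiply source and target by $2\sqrt d$. Then $\P(\|Z\|_2/\tau_N\le\sqrt d)\ge0.9$, and we need a target with second moment at most $4d$. At times $t_n>0$ we use the coordinate $w=x/t_n$. The interpolant becomes $X_\star+Z/\tau_n$, where $Z/\infty=0$. We write $P_n$ for its law. If $t_{n-1}>0$, then
\[
T_n(w)=(1-\theta_n)w+\theta_nm(w),
\]
where $m$ is the posterior mean at time $t_{n-1}$.

Let $\ell$ be uniform on the integers in $[d/40,d/20]$. There are $D\ge d/50$ of these. Let $M=2^\ell$, and let $a_1,\dots,a_M$ be independent draws from $\varphi=\mathcal N(0,I_d)$. The random target is
\[
\Pdata=\frac12\,\mathcal N(0,2I_d)+\frac1{2M}\sum_{j=1}^M\mathcal N(a_j,I_d).
\]
Let $a,G\sim\varphi$ be independent of each other and of everything else. For $t_n>0$, let $f_n$ and $\overline f_n$ be the densities of $G+Z/\tau_n$ and $a+G+Z/\tau_n$. Define
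\[
\kappa_n(a,w)=\frac{f_n(w-a)}{\overline f_n(w)},\qquad i_n=\log\kappa_n(a,\,a+G+Z/\tau_n).
\]
Note that $\int\kappa_n(\cdot,w)\,\diff\varphi=1$ for every $w$. For a large constant $C_0$, put
\[
H=C_0(\Theta+\log d),\qquad r=\frac H{8\sqrt d},\qquad\beta_n=\frac12\,\P(i_n>\log M-H).
\]
The hypothesis gives $NH\le cC_0d\le d$ if $c$ is small. Our test sets are
\[
\mathcal D_n=\Big\{w:\ \max_j\min_{\|\Delta\|_2\le r}\kappa_n(a_j,w+\Delta)\ge Me^H\Big\}.
\]
Suppose a random point $w$ is independent of $(a_j)$ given $M$. Markov's inequality and a union bound then give
\begin{equation}\label{eq:blind}
\P\big(\operatorname{dist}(w,\mathcal D_n)\le r\big)\le\P\Big(\max_j\kappa_n(a_j,w)\ge Me^H\Big)\le e^{-H}.
\end{equation}

\paragraph{Step 1: The true mass of $\mathcal D_n$.}
Let $\xi=G+Z/\tau_n$ and $w=a+\xi$. The formula for a shifted Gaussian density gives
\[
\frac{f_n(\xi+\Delta)}{f_n(\xi)}=\E\big[e^{-\langle\Delta,G\rangle-\|\Delta\|_2^2/2}\,\big|\,\xi\big],\qquad
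\frac{\overline f_n(w+\Delta)}{\overline f_n(w)}=\E\big[e^{-\langle\Delta,a+G\rangle/2-\|\Delta\|_2^2/4}\,\big|\,w\big].
\]
Applying Jensen's inequality to the first identity, we obtain
\[
\sup_{\|\Delta\|_2\le r}\frac{f_n(\xi)}{f_n(\xi+\Delta)}\le e^{r^2/2}\,\E\big[e^{r\|G\|_2}\,\big|\,\xi\big],\qquad
\sup_{\|\Delta\|_2\le r}\frac{\overline f_n(w+\Delta)}{\overline f_n(w)}\le\E\big[e^{r\|a+G\|_2/2}\,\big|\,w\big].
\]
By Gaussian concentration, both suprema have expectation at most $e^{r\sqrt d+r^2}\le e^{H/4}$. So both are at most $e^{H/2}$ with probability at least $1-2e^{-H/4}$. In that case $\kappa_n(a,w+\Delta)\ge e^{i_n-H}$ on the whole ball.

Since $i_n$ is independent of $M$, the event $-H<i_n-\log M<2H$ has probability at most $CH/d$. Therefore
\begin{equation}\label{eq:truemass}
\E P_n(\mathcal D_n)\ge\tfrac12\P(i_n\ge\log M+2H)-e^{-H/4}\ge\beta_n-CH/d-e^{-H/4}.
\end{equation}

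\paragraph{Step 2: An independent point is rarely moved into $\mathcal D_n$.}
Suppose $t_{n-1}>0$, and let $w\sim\overline f_{n-1}$ be independent of the target. We show that
\begin{equation}\label{eq:flux}
\P(T_n(w)\in\mathcal D_n)\le C\theta_n/H+e^{-H}.
\end{equation}
Write $\kappa(a)=\kappa_{n-1}(a,w)$ and $\psi(a)=\E[a+G\mid a,\ a+G+Z/\tau_{n-1}=w]$. Let $\sigma=r/(\theta_n\sqrt d)$ and $\widetilde\kappa=\kappa\one\{\kappa\le\sigma M\}$. We compare
\[
m(w)=\frac{\int\kappa\psi\,\diff\varphi+M^{-1}\sum_j\kappa(a_j)\psi(a_j)}{1+M^{-1}\sum_j\kappa(a_j)}
\qquad\text{with}\qquad
\overline m=\frac{\int(\kappa+\widetilde\kappa)\psi\,\diff\varphi}{\int(\kappa+\widetilde\kappa)\,\diff\varphi}.
\]
The second vector depends only on $(w,M)$, and $\|\overline m\|_2\le2\int\kappa\|\psi\|_2\,\diff\varphi$. Summing geometric series over $\ell$ gives, pointwise in $(a,w)$,
\begin{equation}\label{eq:geom}
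\E_\ell\big[M\one\{\kappa>\sigma M\}\big]\le\frac{2\kappa}{\sigma D},\qquad
\E_\ell\big[\widetilde\kappa/M\big]\le\frac{2\sigma}D.
\end{equation}
By the first bound, $\kappa(a_j)\le\sigma M$ for all $j$, except with probability $2/(\sigma D)$. On that event, the identity $\int(\kappa+\widetilde\kappa)(\psi-\overline m)\,\diff\varphi=0$ yields
\[
\|m(w)-\overline m\|_2\le\Big\|\frac1M\sum_j\widetilde\kappa(a_j)\big(\psi(a_j)-\overline m\big)-\int\widetilde\kappa\,(\psi-\overline m)\,\diff\varphi\Big\|_2 .
\]
Given $(w,M)$, the right side is the norm of an average of independent centered vectors. By the second bound in \eqref{eq:geom}, its second moment is at most
\[
\frac{2\sigma}D\,\E\int\kappa\Big(\|\psi\|_2+2\int\kappa\|\psi\|_2\,\diff\varphi\Big)^2\diff\varphi
\le\frac{18\sigma}D\,\E\|a+G\|_2^2=\frac{36\sigma d}D.
\]
Consequently,
\[
\P\big(\theta_n\|m(w)-\overline m\|_2>r\big)\le\frac2{\sigma D}+\frac{36\sigma d\,\theta_n^2}{Dr^2}=\frac{38}{\sigma D}\le\frac{C\theta_n}H.
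\]
Applying \eqref{eq:blind} to the point $(1-\theta_n)w+\theta_n\overline m$ proves \eqref{eq:flux}.

\paragraph{Step 3: The transported mass of $\mathcal D_n$.}
The density of $P_{n-1}$ is $\frac12\overline f_{n-1}(1+S_-+S_+)$. Here $S_-$ collects the terms of $M^{-1}\sum_j\kappa_{n-1}(a_j,w)$ with $\kappa_{n-1}(a_j,w)\le Me^{-H}$, and $S_+$ collects the others. By definition,
\[
\frac12\,\E\int\overline f_{n-1}S_+=\beta_{n-1}.
\]
For fixed $(w,M)$, the sum $S_-$ has mean at most $1$ and variance at most $e^{-H}$. Hence $\E(S_--2)_+\le e^{-H}$. Using $1+S_-\le3+(S_--2)_+$ and \eqref{eq:flux}, we get
\begin{equation}\label{eq:moved}
\E\big[((T_n)_\#P_{n-1})(\mathcal D_n)\big]\le\beta_{n-1}+C\theta_n/H+2e^{-H}.
\end{equation}

\paragraph{Step 4: Summing over the grid.}
At the first positive grid time, the corresponding term of $\Loc$ compares $P_n$ with the law of $Z/\tau_0$ if $t_0>0$. If $t_0=0$, it compares $P_1$ with the law of $Z/\tau_1+(2M)^{-1}\sum_ja_j$. This shift has norm greater than $r$ with probability at most $d/(Mr^2)$. By \eqref{eq:blind}, in both cases the expected mass given to $\mathcal D_n$ is $o(1)$ as $d\to\infty$. Subtracting \eqref{eq:moved} from \eqref{eq:truemass} at the later times and telescoping gives
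\[
\E\,\Loc\ge\beta_N-C(N+1)\big(H/d+e^{-H/4}\big)-C\Theta/H-o(1).
\]

To bound $\beta_N$, let $E=\{(a,w):\langle a,w\rangle\ge\sqrt d\,\|w\|_2/3\}$. If $a\sim\varphi$ is independent of $w\sim\overline f_N$, then $E$ has probability at most $e^{-d/18}$. Now let $w=a+G+Z/\tau_N$, and condition on $\|Z\|_2/\tau_N\le\sqrt d$. With probability $1-o(1)$, we have $\langle a,w\rangle\ge0.9d$ and $\|w\|_2\le2.5\sqrt d$, so $E$ holds. Since $\kappa_N$ is the likelihood ratio between these two joint laws,
\[
\P(i_N\le\log M)\le0.1+o(1)+2^{d/20}e^{-d/18}=0.1+o(1).
\]
Hence $\beta_N\ge0.45-o(1)$. Choosing first $C_0$ large and then $c$ small gives $\E\,\Loc\ge0.4$ for all large $d$.

Finally, the second moment of $\Pdata$ exceeds $4d$ only if $M^{-1}\sum_j\|a_j\|_2^2>5d$. By Chebyshev's inequality, this has probability at most $2^{-d/40}$. Since $\Loc\le N+1\le d$, some realization has second moment at most $4d$ and $\Loc\ge1/3$. \qed

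\section{Discussion}\label{sec:discussion}

With a few appended coins, the choice of source alone reduces the worst-case cost of the Euler sampler to three steps. Lower bounds that are polynomial in the dimension must therefore use some restriction on the source, the padding, the accuracy of the field, or the trajectory. Theorem~\ref{thm:lower} shows that requiring the sampler to follow the probability path step by step, on all targets, is one such restriction.

Three questions remain open. First, we do not know whether the coins can be removed, or whether Theorem~\ref{thm:lower} extends to the final error for unpadded targets. Second, our source stores its seed in the high-order digits of one coordinate, so its variance is exponential in a polynomial of $d/\varepsilon$. It would be useful to know how much acceleration is possible with a well-conditioned source. Third, like other analyses of sampling, ours takes an accurate velocity field as given. The source moves work from the solver into that field, and the cost of representing and learning it remains to be understood.

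\appendix

\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{lem:source}}

Each $W_j$ has average $\Wb$ over $\mathcal B$. This remains true given the vectors $C_1,\dots,C_J$, which determine $\jh(\iota,z)$. Hence $p_0,p_1,p_2$ are probability densities.

Since $p$ has compact support, $\psource$ is positive and smooth, and it has finite variance. The Hessian of $\log\psource$ is $-\gamma^{-2}I$ plus $\gamma^{-4}$ times the covariance of a law on that support. It is therefore bounded.

A seed has polynomially many bits. The only nontrivial sampling task is to draw $z$ with density proportional to $W_j$, given $j$ and $C_1,\dots,C_J$. First draw a uniform position within a tile, and let $u$ be its label. Next draw $g\in\{1,\dots,Q\}$ with probability proportional to $1/g$. This can be done by rejection, proposing a uniform point of a uniformly chosen dyadic range. Finally, draw the affine maps uniformly and reset the offset of the $j$th one so that $g_j(u)=g$. \qed

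\subsection{Proof of Lemma~\ref{lem:select}}

Condition on the position of $V$ within its tile. Except with probability $2dRK^{-18}\le2\delta$, it is farther than $R$ from the boundary of the tile, and we assume this. The seed is still uniform.

Let $\pi_u$ be the $\pi_R$-mass of the set of $x$ for which $V-x$ lies in the cell with label $u$. Let $x_u$ be the conditional mean of $x$ on this set. The set is convex and has diameter at most $\sqrt d/K\le\delta$. Put $a_{ju}=\pi_uQ/g_j(u)$. Then
\[
A_j=\sum_ua_{ju},\qquad A_j\overline x_j=\sum_ua_{ju}x_u .
\]
The $a_{ju}$ are independent across $j$, and pairwise independent across $u$. For $x\ge1$,
\begin{equation}\label{eq:tails}
\frac{\pi_u}x-\frac1Q\le\P(a_{ju}\ge x)\le\frac{\pi_u}x,\qquad
\E\big[a_{ju}^2\one\{a_{ju}<x\}\big]\le2\pi_ux,\qquad\E a_{ju}=\pi_u\Wb.
\end{equation}

\paragraph{The largest trial is heavy.}
By \eqref{eq:tails}, the sum $\omega=\sum_u\P(a_{ju}\ge\Lambda)$ lies in $[3/(4\Lambda),1/\Lambda]$. Bonferroni's inequality gives $\P(A_j\ge\Lambda)\ge\omega-\omega^2/2\ge1/(2\Lambda)$. So $\|A\|_\infty\ge\Lambda$ except with probability $e^{-J/(2\Lambda)}=\delta$. Also,
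\[
\E\min\{A_j^2/\Lambda^2,1\}\le\frac1\Lambda+\frac{\Wb^2+2\Lambda}{\Lambda^2}\le\frac4\Lambda .
\]
The sum of these independent variables has mean at most $8\lambda$. By Chernoff's bound, it exceeds $16\lambda$ with probability at most $\delta$. Markov's inequality controls $\sum_jA_j$. Thus, with probability at least $1-3\delta$,
\begin{equation}\label{eq:heavy}
\|A\|_\infty\ge\Lambda,\qquad\|A\|_2^2\le16\lambda\|A\|_\infty^2,\qquad\sum_jA_j\le K^{13}.
\end{equation}
The last bound gives $F_0/2\le F\le2F_0$ and $\|\mu\|_\infty\le2/K$. In particular, $\nu\in\mathcal I$.

\paragraph{The decoder finds a heavy trial.}
Let $S=\sum_jA_jC_j=F\mu$. The vectors $C_j$ are independent of $A$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\[
\max_j\Big|\frac{\langle C_j,S\rangle}k-A_j\Big|\le\|A\|_2\sqrt{\frac{2\log(2J/\delta)}k}.
\]
Under \eqref{eq:heavy}, the right side is at most $\|A\|_\infty/8$. Moreover, $\|Fs\nu-S\|_\infty\le Fs\le\Lambda/8$. So $Fs\langle C_j,\nu\rangle/k$ is within $\|A\|_\infty/4$ of $A_j$ for every $j$. It follows that
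\[
A_{\jh}\ge\|A\|_\infty/2\ge\Lambda/2 .
\]

\paragraph{A heavy trial is dominated by one cell.}
Put $\Lambda_0=K^8$ and $\Lambda_1=J/\delta$. With probability at least $1-4\delta$, the following hold for all $j$:
\begin{itemize}
\item[(a)] $\max_ua_{ju}\le\Lambda_1$;
\item[(b)] $\sum_ua_{ju}\one\{a_{ju}<\Lambda_0\}<\Lambda/2$;
\item[(c)] if $a_{ju}\ge\Lambda_0$, then $\sum_{u'\ne u}a_{ju'}(1+\|x_{u'}\|_2)\le K^5$.
\end{itemize}
Part (a) follows from \eqref{eq:tails} and a union bound. The sum in (b) has mean at most $\Wb\le\Lambda/4$ and variance at most $2\Lambda_0$. So (b) fails with probability at most $32J\Lambda_0/\Lambda^2=128\lambda^2K^{-2}\le\delta$. For (c), pairwise independence and $\sum_u\pi_u(1+\|x_u\|_2)\le2$ give
\[
\E\sum_{j,u}\one\{a_{ju}\ge\Lambda_0\}\sum_{u'\ne u}a_{ju'}(1+\|x_{u'}\|_2)\le\frac{2J\Wb}{\Lambda_0}\le2K^4,
\]
and Markov's inequality applies.

Let $\mathcal G$ be the intersection of the events above with the event $\|S\|_2^2\le k\|A\|_2^2/\delta$. Since $\E[\|S\|_2^2\mid A]=k\|A\|_2^2$, we have $\P(\mathcal G)=1-O(\delta)$. On $\mathcal G$, there is exactly one label $\widehat u$ with $a_{\jh\widehat u}\in[\Lambda_0,\Lambda_1]$. By (c),
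\begin{equation}\label{eq:near}
\|\overline x_{\jh}-x_{\widehat u}\|_2\le K^{-3}(1+\|x_{\widehat u}\|_2).
\end{equation}
On $\mathcal G$ we also have $\|A\|_\infty\le2\Lambda_1$ and $Fs\ge\Lambda/32$. Hence
\[
\frac{\|\nu\|_2}{\sqrt k}\le1+\frac{\|S\|_2}{Fs\sqrt k}\le1+512(\lambda/\delta)^{3/2}\le\delta^{-2}.
\]

\paragraph{The selected cell has the right law.}
For $a\ge0$, let $\phi_j(a)$ be the probability that $\jh=j$ when $A_j$ is replaced by $a$. The probability is over the other trials, the vectors $C_i$, and $U$. All of these are independent of $g_j$.

We have $\|\partial\mu/\partial A_j\|_\infty\le2/F\le4/F_0$. Translating $U$ by a vector changes its law by at most the $\ell_1$ norm of that vector in total variation. Therefore $\phi_j$ is Lipschitz with constant $4k/(sF_0)=128k\lambda/J\le K^{-9}$.

Put $\psi_j=\phi_j\one_{[\Lambda_0,\Lambda_1]}$ and
\[
b_u=\P\big(a_{\jh u}\in[\Lambda_0,\Lambda_1]\big)=\sum_j\E\big[\one\{a_{ju}\in[\Lambda_0,\Lambda_1]\}\,\phi_j(A_j)\big].
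\]
Pairwise independence gives $\E[A_j-a_{ju}\mid g_j(u)]\le\Wb$. So
\[
\Big|b_u-\sum_j\E\psi_j(a_{ju})\Big|\le J\,\frac{\pi_u}{\Lambda_0}\,K^{-9}\,\Wb\le K^{-5}\pi_u .
\]
Next, $\E\psi_j(a_{ju})=Q^{-1}\sum_{g=1}^Q\psi_j(\pi_uQ/g)$ is a Riemann sum for
\[
\int_0^1\psi_j(\pi_u/x)\,\diff x=\pi_u\int_{\Lambda_0}^{\Lambda_1}\phi_j(a)\,\frac{\diff a}{a^2}.
\]
The integrand on the left has total variation at most $2+K^{-9}\Lambda_1\le2K^2$, so the Riemann error is at most $2K^2/Q$. The integral on the right does not depend on $u$. Summing over $j$ and over the $K^{19d}$ labels, we find a number $b$ with
\[
\sum_u|b_u-b\pi_u|\le K^{-5}+2K^{-8}\le\delta .
\]

Now $b_u\ge\P(\mathcal G,\widehat u=u)$, and these probabilities sum to $1-O(\delta)$. On the other hand,
\[
\sum_ub_u\le1+\sum_j\sum_{u\ne u'}\P(a_{ju}\ge\Lambda_0,\ a_{ju'}\ge\Lambda_0)\le1+J/\Lambda_0^2\le1+\delta .
\]
It follows that $b=1+O(\delta)$ and $\sum_u|\P(\mathcal G,\widehat u=u)-\pi_u|=O(\delta)$.

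We can therefore couple with $X\sim\Pdata$ so that, with probability $1-O(\delta)$, the event $\mathcal G$ holds, $V-X$ lies in the cell with label $\widehat u$, and $\|X\|_2\le K$. Then $\|X-x_{\widehat u}\|_2\le\delta$, and \eqref{eq:near} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:post}}

\paragraph{Cell boundaries and tails.}
Write
\[
\Phi(z)=\sum_b\Phi(z,b)=F_0\one_{\mathcal B}(z)+\sum_jW_j(z),\qquad
\Phi^*(z)=\max_{\|\Delta\|_\infty\le2\eta}\Phi(z+\Delta).
\]
The function $\Phi$ is constant on cells, and $\int\Phi\le2F_0|\mathcal B|$. Call $z$ \emph{interior} if $z+[-2\eta,2\eta]^d$ lies in one cell. Bounding the maximum by a sum over cells gives
\begin{gather*}
\int\Phi^*\le(1+4\eta K)^d\int\Phi\le2\int\Phi,\\
\int_{z\text{ not interior}}\Phi^*\le\big[(1+4\eta K)^d-(1-4\eta K)^d\big]\int\Phi\le16K^{-16}\int\Phi.
\end{gather*}
Call $x$ \emph{good} if $\|x\|_2\le R$ and $V-x$ is interior. Define
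\[
\mathcal E=\int_{x\text{ not good}}(1+\|x\|_2)\Big[\Phi^*(V-x)+\one\{\|x\|_2>R\}\,\Phi^*(V-(1+h)x)\Big]\Pdata(\diff x).
\]
Assumption~\ref{ass:target} gives $\E[1+\|X\|_2]\le2$ and $\E[(1+\|X\|_2)\one\{\|X\|_2>R\}]\le2/R$. Hence
\[
\E\,\mathcal E\le2F_0\big(32K^{-16}+8/R\big)=80K^{-2}\le\delta .
\]
With probability $1-O(\delta)$, therefore, $\mathcal E\le1$ and $V$ is farther than $R$ from the boundary of its tile. We fix such a $V$.

\paragraph{Comparison with an ideal posterior.}
The unnormalized posterior of $(X,B)$ at $y$ is
\[
2^{-k}\psource(y'-\tau x,\ y''-\tau b)\,\Pdata(\diff x),
\]
and its total mass is $q_\tau(y)$. In case (i), $y''-b$ lies in the cube $-b+[0,hs)^k$ of $p_1$. In case (ii), $y''-(1+h)b$ lies in the cube of $p_2$ indexed by $(b,\iota)$. In both cases, its distance from the boundary of the cube is at least $hsK^{-3}$. For $w$ in that cube, $p(z,w)=c_*\Psi(z,b)$, where
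\begin{align*}
\text{(i)}\quad&c_*=\frac{\delta\varrho}{F_0+J\Wb},&&\Psi(z,b)=\Phi(z,b);\\
\text{(ii)}\quad&c_*=\frac{\delta\varrho\,\alpha_\iota}{\Wb},&&\Psi(z,b)=2^{-k}W_{\jh(\iota,z)}(z).
\end{align*}
In both cases, $\sum_b\Psi(z,b)\le\Phi(z)$.

The smoothing noise in \eqref{eq:source} has sup norm below $hsK^{-3}$ except with probability $e^{-K^7}$, since $hsK^{-3}\ge K^4\gamma$. Also $\sup p\le\varrho JQ$ and $\alpha_\iota\ge(4+4s^{-2})^{-k}$, so $2^k\sup p/c_*\le e^{K^2}$. After division by $c_*$ and summation over $b$, the exceptional event thus contributes an error of at most $e^{-K}$.

Outside that event, consider the smoothed data argument $V+\Delta-\tau x+\text{noise}$. If $\|x\|_2\le R$, it is within $2\eta$ of $V-x$ in sup norm. If $x$ is good, it therefore lies in the same cell as $V-x$. If $\|x\|_2>R$, it is within $2\eta$ of $V-\tau x$.

It follows that the unnormalized posterior equals $2^{-k}c_*\big[\Psi(V-x,b)\,\pi_R(\diff x)+\rho(\diff x,b)\big]$, where the signed measure $\rho$ satisfies
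\begin{equation}\label{eq:rho}
\sum_b\int(1+\|x\|_2)\,|\rho|(\diff x,b)\le2\mathcal E+1\le3 .
\end{equation}

\paragraph{Conclusion.}
For $\|x\|_2\le R$, the points $V-x$ and $V$ have the same seed. In case (i), the measure $\Psi(V-x,b)\pi_R(\diff x)$ has mass $F\ge F_0/2$. Its coin mean is $\mu$, and its data mean has norm at most $R$. By \eqref{eq:rho},
\[
\|m_1'(y)\|_2\le\frac{RF+3}{F-3},\qquad\|m_1''(y)-\mu\|_\infty\le\frac6{F-3},\qquad q_1(y)\ge2^{-k}c_*(F-3).
\]
In case (ii), the measure has mass $A_j\ge\Lambda/2$ and data mean $\overline x_j$. So
\[
\|m_{1+h}'(y)-\overline x_j\|_2\le\frac{3(1+\|\overline x_j\|_2)}{A_j-3},\qquad q_{1+h}(y)\ge2^{-k}c_*(A_j-3).
\]
Substituting the values of the parameters gives the stated bounds. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

For $\beta\in\{1/4,3/4\}$, let $\Pdata$ put mass $\beta/2$ at each of $\pm e_1$ and mass $1-\beta$ at the origin. The padded target has mean zero. If $N=1$, the output is zero and the claim is immediate.

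If $N=2$, then $y_1=Z$ for both targets. The first coordinate of the output is
\[
o_\beta=\frac{\frac\beta2(w_+-w_-)}{\frac\beta2(w_++w_-)+(1-\beta)w_0},
\qquad\text{so}\qquad
1-|o_\beta|=\frac{\beta\min(w_+,w_-)+(1-\beta)w_0}{\frac\beta2(w_++w_-)+(1-\beta)w_0}.
\]
The likelihoods $w_+,w_-,w_0>0$ depend on $Z$ but not on $\beta$. Each coefficient changes by a factor of three between the two targets. Hence $1-|o_{1/4}|\le9(1-|o_{3/4}|)$.

Suppose both L\'evy--Prokhorov errors were below $0.05$. Accuracy for $\beta=3/4$ gives $\P(|o_{3/4}|\ge0.95)\ge0.7$, and so $\P(|o_{1/4}|\ge0.55)\ge0.7$. Accuracy for $\beta=1/4$ bounds the same probability by $0.3$, a contradiction. \qed

\end{document}
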